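\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title[]{Conditional Path Analysis for Vector-Valued Nodes with Gaussian Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider acyclic path diagrams whose $n$ nodes are $d$-dimensional vectors and whose edges carry independent matrices with i.i.d.\ centered Gaussian entries. The errors are independent and isotropic, and they account for at least a fixed share of each node's variance. For every such diagram, we show that the normalized squared norm of a partial covariance matrix is a sum of squares over the connecting routes. With high probability, the error is $O(\sqrt{n}/d)$ for all conditioning sets at once. Each term factorizes over the edges and nodes of its route, and a node contributes one of three factors according to its role. It follows that Simpson's paradox, understood as a negative inner product between two partial covariance matrices, disappears from every diagram as $d \to \infty$. For every $d \geq 1$, we also prove a lower tail bound for the partial correlation of two connected nodes that does not depend on the size of the diagram. This gives explicit strong faithfulness margins.
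\end{abstract}

\maketitle

\section{Introduction}

Path analysis reads the covariance of two variables off the diagram of a linear structural equation model: Every path without colliders contributes the product of its coefficients \citep{Wright1921}. \citet{Pena2020b} looks for a similar rule for the partial covariance. He shows that, if the open paths have no colliders and meet some further graphical conditions, then conditioning multiplies the covariance by a product of partial variance ratios. The ratios are positive, so Simpson's paradox is excluded. \citet{Pena2020a} treats singly-connected diagrams, including paths with colliders. The former paper ends by asking for a correction that may differ from one path to another, and for one that separates the roles that a node plays.

For scalar variables, there is an obstacle. One undirected cycle is enough for conditioning to reverse the sign of the only path between two nodes (Section \ref{sec:examples}). Cycles also let different paths cancel. So an open path does not, in general, guarantee any sign or any amount of association.

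We show that the obstacle disappears when the nodes are vectors of large dimension $d$, the errors are isotropic, and the coefficient matrices are drawn independently with centered Gaussian entries. Vector-valued nodes arise whenever the units of a causal analysis are groups of measurements, such as the grid points of a climate field or the voxels of a brain region \citep{Wahl2024}. Our results hold for every directed acyclic graph. Their constants depend only on a lower bound on the share of each node's variance that is due to its error. The results are the following.
\begin{itemize}
\item Every route has a weight, which is a product over its edges and nodes. A root contributes a partial variance, a node that is passed through contributes a partial variance ratio, and a collider contributes a non-positive factor. As $d \to \infty$, the normalized squared norm of the partial covariance matrix tends to the sum of the squared weights. For a diagram with $n$ nodes, this rule is accurate for all conditioning sets simultaneously once $d$ is large compared with $\sqrt{n}$.
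\item Conditioning may change the size of a weight, but never reverses its sign. Hence, in the limit, two partial covariance matrices of the same two nodes cannot have a negative inner product. The same holds for regression matrices.
\item In every dimension, including $d=1$, one open path together with the directed paths that open its colliders gives a probabilistic lower bound on the partial correlation. The bound involves only the edges at the nodes of this subgraph. If $d \geq n$, then these bounds hold simultaneously for all conditioning sets at the cost of a constant factor.
\end{itemize}

Several lines of work are related to ours. For scalar variables, \citet{Draisma2013} expand the subdeterminants of the covariance matrix over systems of treks. \citet{JonesWest2005} and \citet{RoveratoCastelo2020} decompose covariances over the paths of an undirected graph. The terms of these expansions can offset each other numerically. \citet{ChaudhuriRichardson2003} use connecting paths to compare the strength of dependencies in singly-connected diagrams. Exact cancellations are known to be atypical \citep{Spirtes1993,Boeken2024}. However, \citet{Uhler2013} show that very small partial correlations are common in large scalar models, and \citet{Lin2014} study their probability for fixed diagrams. Independently oriented high-dimensional mechanisms are used by \citet{Janzing2010} and \citet{Zscheischler2011} to tell cause from effect, and by \citet{JanzingScholkopf2018} to detect confounding. Those works concern a cause, an effect and possibly a confounder, whereas we consider arbitrary diagrams and conditioning sets.

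We also borrow from random matrix theory. Equations \eqref{eq:ab} and \eqref{eq:str} below are an instance of the self-consistent equations for matrices with a variance profile \citep{Hachem2007,Helton2007}. For a fixed diagram, we find the limit by the usual combination of linearization, Gaussian integration by parts and the Poincar\'e inequality, as in \citet{Haagerup2005}. The device of interpolating between a system and its two halves comes from \citet{GuerraToninelli2002}. What we add is the rule over routes with its sign structure, an error bound that needs no assumption on the degrees or on the condition number of the full covariance matrix, and the lower tail bound.

Section \ref{sec:condpath} describes the model, states the theorems and works out some examples. Sections \ref{sec:simpson} and \ref{sec:faith} draw the consequences for Simpson's paradox and for faithfulness. Section \ref{sec:discussion} lists limitations and open questions. All the proofs are in the appendix.

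\section{Conditional Path Analysis}\label{sec:condpath}

A path diagram is here a directed acyclic graph with $n \geq 2$ nodes. Confounding is represented by common parents that are not conditioned on. We write $Pa(V)$ and $Ch(V)$ for the parents and the children of a node $V$. Every node is a random vector in $\mathbb{R}^d$, and
\[
V = \sum_{U \in Pa(V)} B_{VU} \, U + \epsilon_V, \qquad B_{VU} = b_{VU} \, \Xi_{VU}.
\]
The errors $\epsilon_V \sim N(0, \omega_V I)$ are independent. The number $b_{VU} > 0$ is the strength of the edge $U \ra V$. The $d \times d$ matrices $\Xi_{VU}$ are independent of each other and of the errors, and their entries are i.i.d.\ $N(0,1/d)$. They are drawn once and then held fixed. Thus, the partial covariance matrix
\[
\Sigma_{XY \cdot Z} = \Sigma_{XY} - \Sigma_{XZ} \Sigma_{ZZ}^{-1} \Sigma_{ZY}
\]
is a function of the coefficient matrices. All probabilities and expectations below refer to the draw of these matrices.

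The nodes can always be rescaled so that $\E \Sigma_{VV} = I$, which means that $\omega_V + \sum_U b_{VU}^2 = 1$. We only assume that, for some $\kappa > 0$ and every node $V$,
\begin{equation}\label{eq:norm}
\kappa \leq \omega_V \leq 1 - \sum_{U \in Pa(V)} b_{VU}^2 .
\end{equation}
\emph{This model and condition \eqref{eq:norm} are assumed in all our results.} For $d \times d$ matrices, we let
\[
\ntr A = \frac{\tr A}{d}, \qquad \ip{A}{A'} = \ntr(A^T A'), \qquad |A|^2 = \ip{A}{A}.
\]

A route is a sequence of nodes in which consecutive nodes are adjacent. Nodes and edges may repeat. A path is a route without repeated nodes. Each occurrence of a node in a route receives zero, one or two arrowheads from the neighbouring edges of the route. It is a collider if it receives two. Let $Z$ be a set of nodes, and let $X, Y \notin Z$ be distinct. We call a route from $X$ to $Y$ $Z$-active if
\begin{itemize}
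\item no non-collider belongs to $Z$, and
\item each collider belongs to $Z$ or is an ancestor of a node in $Z$.
\end{itemize}
A $Z$-active path is called $Z$-open, as usual. The nodes $X$ and $Y$ are $Z$-connected if there is such a path. Otherwise, $\Sigma_{XY \cdot Z} = 0$.

\subsection{Main Contribution}\label{sec:main}

Given $Z$, we attach three numbers $s_V$, $t_V$ and $r_V$ to every node. They are defined by the equations
\begin{equation}\label{eq:ab}
\alpha_V = \omega_V + \sum_{U \in Pa(V)} b_{VU}^2 \, s_U, \qquad \beta_V = \sum_{W \in Ch(V)} b_{WV}^2 \, r_W,
\end{equation}
\begin{equation}\label{eq:str}
(s_V, t_V, r_V) =
\begin{cases}
(\alpha_V, \, 1, \, \beta_V) / (1 + \alpha_V \beta_V) & \text{if } V \notin Z,\\
(0, \, 0, \, 1/\alpha_V) & \text{if } V \in Z.
\end{cases}
\end{equation}
These have exactly one non-negative solution (Lemma \ref{lem:weights}). One may think of $\alpha_V$ as the variance that $V$ receives from above, and of $\beta_V$ as the precision with which $V$ is measured from below. For $V \notin Z$, the number $s_V$ is then the resulting partial variance, and $t_V = s_V / \alpha_V$ is the counterpart of the partial variance ratio of \citet{Pena2020b}.

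The weight $w_Z(\rho)$ of a route $\rho$ is the product of the following factors:
\begin{itemize}
\item the strength $b_e$, for each traversal of an edge $e$,
\item $s_V$, for each occurrence of $V$ with no arrowhead,
\item $t_V$, for each occurrence of $V$ with one arrowhead, and
\item $-r_V$, for each occurrence of $V$ with two arrowheads.
\end{itemize}
The two endpoints count as occurrences. The weight is non-zero if and only if $\rho$ is $Z$-active (Lemma \ref{lem:weights}). Below, $\sum_\rho$ ranges over all the routes from $X$ to $Y$.

\begin{theorem}\label{the:main}
There are constants $C, c > 0$, depending only on $\kappa$, with the following property. Let $d \geq C \sqrt{n}$ and $u \geq 0$. With probability at least $1 - e^{-u^2} - e^{-cd}$,
\begin{equation}\label{eq:main}
\Big| \ip{\Sigma_{XY \cdot Z}}{\Sigma_{XY \cdot Z'}} - \sum_{\rho} w_Z(\rho) \, w_{Z'}(\rho) \Big| \leq C \, \frac{\sqrt{n} + u}{d}
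\end{equation}
simultaneously for all sets of nodes $Z, Z'$ and all distinct $X, Y \notin Z \cup Z'$. The series converges, and all its terms are non-negative.
\end{theorem}

For $Z = Z'$, the theorem says that $|\Sigma_{XY \cdot Z}|^2$ is close to $\sum_\rho w_Z(\rho)^2$. Every active route adds to the association, and no route can offset another. The series may have infinitely many terms, but it can be evaluated by solving a linear system with $2n$ unknowns (Equation \eqref{eq:closed}). For sparse diagrams with weak edges, a logarithmic dimension suffices.

\begin{corollary}\label{cor:sparse}
Suppose that every node has at most $q$ neighbours and every strength is at most $1/(4q)$. For every $\varepsilon > 0$, there is $C = C(q, \kappa, \varepsilon)$ such that the following holds if $d \geq C \log n$. With probability at least $1 - 1/n$, the left-hand side of \eqref{eq:main} is at most $\varepsilon$ for all $X, Y, Z, Z'$.
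\end{corollary}

The next theorem shows that the weight of a path, with its sign, is the component of the partial covariance along that path. Given a path $\pi$ from $X$ to $Y$, let $\Xi_\pi$ be the product, in order from $X$ to $Y$, of $\Xi_{VU}$ for each step $V \la U$ and $\Xi_{VU}^T$ for each step $U \ra V$.

\begin{theorem}\label{the:pathwise}
Fix the diagram, the strengths, the error variances and $Z$, and let $d \to \infty$. For every node $V$ and every path $\pi$ between distinct nodes $X, Y \notin Z$,
\[
\ntr \Sigma_{VV \cdot Z} \to s_V \qquad \text{and} \qquad \ip{\Sigma_{XY \cdot Z}}{\Xi_\pi} \to w_Z(\pi)
\]
in probability.
\end{theorem}

The error in Theorem \ref{the:main} is additive, so it hides the routes of very small weight. Our last theorem covers these too, and it holds in every dimension. Let
\[
\gamma_{XY \cdot Z} = \bigg( \frac{|\det \Sigma_{XY \cdot Z}|}{\sqrt{\det \Sigma_{XX \cdot Z} \, \det \Sigma_{YY \cdot Z}}} \bigg)^{1/d}.
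\]
This is the geometric mean of the $d$ partial canonical correlations. For $d=1$, it is the absolute partial correlation. In general, it is at most the largest partial canonical correlation, and the conditional mutual information of $X$ and $Y$ given $Z$ is at least $d \, \gamma_{XY \cdot Z}^2 / 2$.

A witness for $(X,Y,Z)$ consists of a $Z$-open path $\pi$ from $X$ to $Y$ and, for each collider of $\pi$, a descent. A descent is a directed path that starts at the collider and meets $Z$ exactly in its last node. It has no edges if the collider is in $Z$. We require the descents to be disjoint, and to meet $\pi$ only in their first nodes. A witness exists whenever $X$ and $Y$ are $Z$-connected (Lemma \ref{lem:witness}). Let $\Delta_V = \sum_{W \in Ch(V)} b_{WV}^2$. The strength of the witness is
\[
\mu = \prod_{e \text{ in } \pi} b_e \prod_{e \text{ in a descent}} b_e^2 \prod_{V \text{ non-collider of } \pi} \frac{1}{1 + \Delta_V},
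\]
where $X$ and $Y$ count as non-colliders.

\begin{theorem}\label{the:tail}
There is an absolute constant $c_0 > 0$ with the following property. If $(X,Y,Z)$ has a witness with $\ell$ nodes and strength $\mu$, then, for all $d \geq 1$ and $x > 0$,
\[
\Pr \big( \gamma_{XY \cdot Z} \leq x \, (c_0 \kappa)^{\ell} \mu \big) \leq x^{d/20}.
\]
\end{theorem}

Neither $n$ nor the size of $Z$ appears in this bound. The number of other paths between $X$ and $Y$ does not appear either.

\subsection{Examples}\label{sec:examples}

When computing weights in this section, we assume that the second inequality in \eqref{eq:norm} is an equality. For $Z = \emptyset$, we then have $s_V = t_V = 1$ and $r_V = 0$. The weight of a route without colliders is the product of its strengths, as in Wright's rule.

Consider first the diagram with edges $S \ra X$, $S \ra Y$ and $X \ra Y$, of strengths $a$, $b$ and $c$. It is the standard setting of Simpson's paradox. The $\emptyset$-active routes are $X \ra Y$, $X \la S \ra Y$ and $X \la S \ra X \ra Y$. Given $S$, only the first remains active, and $s_X = 1 - a^2$. Therefore, as $d \to \infty$,
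\[
|\Sigma_{XY}|^2 \to c^2 + a^2 b^2 + a^4 c^2 \qquad \text{and} \qquad \ip{\Sigma_{XY}}{\Sigma_{XY \cdot S}} \to c^2 (1 - a^2) > 0 .
\]

Consider next $X \ra S \la Y$, with both strengths equal to $b$ and $Z = \{S\}$. Then $s = s_X = s_Y$ and $r = r_S$ solve $s = 1/(1 + b^2 r)$ and $r = 1/(\omega_S + 2 b^2 s)$. There are $2^{j-1}$ routes from $X$ to $Y$ that visit $S$ exactly $j$ times, and each has weight $s \, (-b^2 r s)^j$. Therefore,
\[
|\Sigma_{XY \cdot S}|^2 \to \frac{s^2 (b^2 r s)^2}{1 - 2 (b^2 r s)^2}.
\]

Finally, consider the two diagrams that \citet[Section 4]{Pena2020b} leaves open. We replace the bidirected edge of each with a common parent $U$, and we let $Z = \{S\}$. The first diagram has edges $R \ra X$, $R \ra Y$, $R \ra S$ and $X \la U \ra R$. Conditioning multiplies the weight of $X \la R \ra Y$ by $s_R$, and the weight of $X \la U \ra R \ra Y$ by $s_U t_R$. So each path gets its own correction.

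The second diagram has edges $X \ra R \ra Y$, $R \ra S$ and $R \la U \ra S$. Conditioning multiplies the weight of $X \ra R \ra Y$ by $s_X t_R \in (0,1]$. The edge $R \ra S$ enters $t_R$ through $\beta_R$, and the common parent enters it through $\alpha_R$. So the two roles of $S$ are separated. No positive correction exists for scalar variables. To see this, take unit error variances, coefficient $3$ on $U \ra R$, coefficient $-1$ on $U \ra S$, and coefficient $1$ on the other edges. Then $\sigma_{XY} = 1$ but $\sigma_{XY \cdot S} = -1/7$.

\section{Simpson's Paradox}\label{sec:simpson}

For scalar variables, Simpson's paradox means that $\sigma_{XY \cdot Z} \, \sigma_{XY \cdot Z'} < 0$. For vectors, we replace this product with $\ip{\Sigma_{XY \cdot Z}}{\Sigma_{XY \cdot Z'}}$. Up to a positive factor, this is the scalar product averaged over all pairs formed by a coordinate of $X$ and a coordinate of $Y$. One may also compare the regression matrices $\Phi_{YX \cdot Z} = \Sigma_{YX \cdot Z} \Sigma_{XX \cdot Z}^{-1}$. The two formulations are equivalent for $d=1$ but not in general, so we treat both.

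\begin{corollary}\label{cor:simpson}
Let $X, Y \notin Z \cup Z'$ be distinct.
\begin{itemize}
\item[(i)] On the event of Theorem \ref{the:main}, $\ip{\Sigma_{XY \cdot Z}}{\Sigma_{XY \cdot Z'}} \geq - C (\sqrt{n} + u)/d$.
\item[(ii)] Fix the diagram, the strengths and the error variances, and let $d \to \infty$. Then $\ip{\Sigma_{XY \cdot Z}}{\Sigma_{XY \cdot Z'}}$ converges in probability to a non-negative limit. The limit is positive if and only if some route from $X$ to $Y$ is both $Z$-active and $Z'$-active.
\item[(iii)] In the same limit, $\ip{\Phi_{YX \cdot Z}}{\Phi_{YX \cdot Z'}}$ converges in probability to a non-negative limit.
\end{itemize}
\end{corollary}

In this sense, the conclusion that \citet{Pena2020a} reaches for singly-connected diagrams holds for all diagrams in high dimension. Conditioning can remove a route or open a new one, but it cannot turn a route against itself.

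\section{Strong Faithfulness}\label{sec:faith}

Strong faithfulness requires the partial correlations of $Z$-connected nodes to stay away from zero. It is the usual assumption behind the uniform consistency of constraint-based structure learning. It is restrictive for scalar variables. Even in a tree with coefficients uniform on $[-1,1]$, all adjacent pairs keep a margin $\lambda$ with probability at most $(1-\lambda)^{n-1}$ \citep[Theorem 5.2]{Uhler2013}.

Theorem \ref{the:tail} shows how this changes with the dimension. If $X$ and $Y$ are $Z$-connected, let $\lambda_{XY \cdot Z} > 0$ be the largest value of $(c_0 \kappa)^\ell \mu$ over the witnesses for $(X,Y,Z)$.

\begin{corollary}\label{cor:faith}
Let $d \geq 1$.
\begin{itemize}
\item[(i)] With probability at least $1 - e^{-n}$, we have $\gamma_{XY \cdot Z} \geq e^{-40 n/d} \lambda_{XY \cdot Z}$ for all $Z$ and all $Z$-connected $X$ and $Y$.
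\item[(ii)] Let $q \geq 0$ be an integer. With probability at least $1 - 1/n$, we have $\gamma_{XY \cdot Z} \geq n^{-20(q+3)/d} \lambda_{XY \cdot Z}$ for all $Z$ with at most $q$ nodes and all $Z$-connected $X$ and $Y$.
\end{itemize}
\end{corollary}

Suppose that the strengths are bounded below and the numbers $\Delta_V$ are bounded above. If $d \geq n$, then every $Z$-connected pair has a margin that decays at most exponentially in the size of its smallest witness, whatever the size of the diagram. The dependencies required by adjacency-faithfulness and orientation-faithfulness \citep{Ramsey2006} have witnesses with two and three nodes, respectively. Hence, they hold with a margin that does not depend on $n$. For conditioning sets of bounded size, a dimension of order $\log n$ is enough.

\section{Discussion}\label{sec:discussion}

We have shown that, with independent Gaussian coefficient matrices of large dimension, conditional path analysis extends to every directed acyclic graph and every conditioning set. The routes contribute in squares, and conditioning acts on each route through non-negative factors attached to its nodes.

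The results have some limitations. Some assumption on the relative orientation of the coefficient matrices is necessary: If they are all multiples of the identity, then the model consists of $d$ copies of a scalar model and inherits its paradoxes. We have only treated centered Gaussian entries, isotropic errors and nodes of equal dimension. Moreover, Corollary \ref{cor:simpson} concerns whole matrices. Individual entries may still change sign.

We do not claim that the dimensions in our results are the smallest possible. In particular, we do not know whether $\sqrt{n}$ in Theorem \ref{the:main} can be replaced with a power of $\log n$ for all diagrams. Corollary \ref{cor:sparse} gives a logarithmic dimension only for sparse diagrams with weak edges. It is also open which dimension makes the relative error of the rule small for all connected pairs.

\section*{Appendix: Proofs}

The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line. They are absolute in Lemma \ref{lem:peel} and in the proof of Theorem \ref{the:tail}. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. We use the following standard facts, where $g$ is a standard Gaussian vector.
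\begin{itemize}
\item If $F$ is smooth with polynomially bounded derivatives, then $\E [g_i F(g)] = \E [\partial_i F(g)]$ and $\Var F(g) \leq \E \|\nabla F(g)\|^2$. If $F$ is $a$-Lipschitz, then $\Pr(|F - \E F| > a u) \leq 2 e^{-u^2/2}$, and so $\|F - \E F\|_{L^p} \leq C a \sqrt{p}$ for $p \geq 1$ \citep{Boucheron2013}.
\item If $A$ has $m$ rows and i.i.d.\ $N(0,1)$ entries, then every bounded set $\mathcal{Y}$ satisfies
\[
\E \sup_{y \in \mathcal{Y}} \big| \|Ay\| - \sqrt{m} \|y\| \big| \leq C \, \E \sup_{y \in \mathcal{Y}} |g^T y| .
\]
This is the matrix deviation inequality \citep[Theorem 9.1.1]{Vershynin2018}.
\item $\Pr(\|\Xi_{VU}\| > 3) \leq e^{-d/2}$ \citep{DavidsonSzarek2001}.
\item For every vector $y$, $\|g + y\|$ is stochastically at least as large as $\|g\|$ \citep{Anderson1955}.
\item Jacobi's identity: The minor of $A^{-1}$ with rows $I$ and columns $J$ equals, up to sign, the minor of $A$ without rows $J$ and columns $I$, divided by $\det A$.
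\end{itemize}

Give each node $V$ two states. The state $V^-$ stands for a tail at $V$, and $V^+$ for an arrowhead. Define two symmetric $2n \times 2n$ matrices indexed by the states. The matrix $S$ has entries $S(V^+,U^-) = S(U^-,V^+) = b_{VU}^2$ for every edge $U \ra V$, and zeros elsewhere. The matrix $M$ is block diagonal, with block
\[
\begin{pmatrix} s_V & t_V \\ t_V & -r_V \end{pmatrix}
\]
on $(V^-,V^+)$. A prime indicates that $Z$ is replaced with $Z'$. Let $T$ be the entrywise product of $M$ and $M'$. Its entries are non-negative.

\begin{lemma}\label{lem:weights}
Equations \eqref{eq:ab} and \eqref{eq:str} have a unique non-negative solution. A route has non-zero weight if and only if it is $Z$-active. The matrix $TS$ has spectral radius less than one, and
\begin{equation}\label{eq:closed}
\sum_\rho w_Z(\rho) \, w_{Z'}(\rho) = \big( (I - TS)^{-1} T \big)(X^-,Y^-).
\end{equation}
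\end{lemma}

\begin{proof}
By \eqref{eq:norm}, the equations define a continuous map of $[0,1]^n \times [0,1/\kappa]^n$ into itself in the variables $(s,r)$. So a solution exists by Brouwer's theorem. In any non-negative solution, $s_V$ and $t_V$ are positive if and only if $V \notin Z$. Moreover, $r_V > 0$ if and only if $V \in Z$ or $r_W > 0$ for some child $W$. By induction from the sinks, $r_V > 0$ if and only if $V$ is in $Z$ or is an ancestor of a node in $Z$. This proves the second claim.

Let $(s,r)$ and $(\tilde s, \tilde r)$ be two non-negative solutions. They have the same zeros. So there is a smallest $a \geq 1$ such that $s \leq a \tilde s$ and $\tilde r \leq a r$. Suppose that $a > 1$. Then $\tilde\beta_V \leq a \beta_V$ and, because $\omega_V > 0$, $\alpha_V < a \tilde\alpha_V$. The non-zero coordinates satisfy $1/s_V = 1/\alpha_V + \beta_V$ and $1/r_V = \alpha_V + 1/\beta_V$ for $V \notin Z$, and $1/r_V = \alpha_V$ for $V \in Z$. Hence $s_V < a \tilde s_V$ and $\tilde r_V < a r_V$ in all the non-zero coordinates, which contradicts the choice of $a$. So $a = 1$, and uniqueness follows by exchanging the two solutions.

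For the spectral radius, assume first that $Z = Z'$. Let $h(V^-) = s_V$ and $h(V^+) = r_V$. Then $(Sh)(V^-) = \beta_V$ and $(Sh)(V^+) = \alpha_V - \omega_V$. By \eqref{eq:str},
\begin{align*}
(TSh)(V^-) &= s_V^2 \beta_V + t_V^2 (\alpha_V - \omega_V) = s_V - \omega_V t_V^2,\\
(TSh)(V^+) &= t_V^2 \beta_V + r_V^2 (\alpha_V - \omega_V) = r_V - \omega_V r_V^2 .
\end{align*}
Thus $TSh < h$ on the support of $h$, and the corresponding principal submatrix of $TS$ has spectral radius less than one. Consider the states outside the support. If $s_V = 0$, then the row $V^-$ of $TS$ vanishes. If $r_V = 0$, then the row $V^+$ is supported on the states $W^+$ with $W \in Ch(V)$, and these have $r_W = 0$. So $TS$ is block triangular, and its remaining diagonal block is nilpotent by acyclicity. This settles the case $Z = Z'$. In general, the Cauchy--Schwarz inequality bounds each entry of $(TS)^k$ by the geometric mean of the same entries for the pairs $(Z,Z)$ and $(Z',Z')$. So it tends to zero.

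Finally, expanding the matrix product shows that $((TS)^k T)(X^-,Y^-)$ is the sum of $w_Z(\rho) w_{Z'}(\rho)$ over the routes with $k$ edges. Summing over $k$ gives \eqref{eq:closed}.
\end{proof}

We now express the partial covariances as blocks of the inverse of a matrix that is affine in the coefficients. Let $B$ be the $nd \times nd$ matrix with blocks $B_{VU}$, and let $\Omega$ be the covariance matrix of the errors. Define two symmetric matrices with $d \times d$ blocks indexed by the states. The matrix $H_0$ has blocks $H_0(V^+,V^-) = H_0(V^-,V^+) = I$ and $H_0(V^+,V^+) = -\omega_V I$. The matrix $\Gamma$ has blocks $\Gamma(V^+,U^-) = \Gamma(U^-,V^+)^T = B_{VU}$. All their other blocks vanish. Let $H = H_Z$ be the matrix $H_0 - \Gamma$ with the states $V^-$, $V \in Z$, deleted. Let $G = G_Z$ be its inverse, extended by zeros to the deleted states.

Let $L = (I-B)^{-1} \Omega^{1/2}$ and $N = \Omega^{-1/2}$, and denote their block rows by $L_V$ and $N_V$. Then $\Sigma = L L^T$. Let $P = P_Z$ be the orthogonal projection onto the row space of $L_Z$, and let $Q = I - P$. Put $\Lambda = \max(1, \max_V \|L_V\|)$.

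\begin{lemma}\label{lem:resolvent}
The matrix $H$ is invertible, and
\begin{gather*}
G(U^-,V^-) = L_U Q L_V^T = \Sigma_{UV \cdot Z},\\
G(U^+,V^-) = N_U Q L_V^T, \qquad G(U^+,V^+) = - N_U P N_V^T .
\end{gather*}
For all states $i$ and $j$,
\begin{equation}\label{eq:ward}
\|G(i,j)\| \leq C \Lambda^2 \qquad \text{and} \qquad \sum_W |G(i,W^+)|^2 \leq C \Lambda^2 .
\end{equation}
If a tilde refers to a second value of the coefficient matrices, then
\begin{equation}\label{eq:lip}
\|G(i,j) - \tilde G(i,j)\|_F \leq C \max(\Lambda, \tilde\Lambda)^3 \Big( \sum_e b_e^{-2} \|B_e - \tilde B_e\|_F^2 \Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be the set of nodes outside $Z$, and let $A$ consist of the block columns $F$ of $I - B$. This matrix has full column rank. With $K_F = A^T \Omega^{-1} A$,
\[
H = \begin{pmatrix} 0 & A^T \\ A & -\Omega \end{pmatrix}, \quad
H^{-1} = \begin{pmatrix} K_F^{-1} & K_F^{-1} A^T \Omega^{-1} \\ \Omega^{-1} A K_F^{-1} & \Omega^{-1} A K_F^{-1} A^T \Omega^{-1} - \Omega^{-1} \end{pmatrix}.
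\]
We have $L_Z N A = 0$ and $L_F N A = I$. So the columns of $NA$ span the kernel of $L_Z$, and $Q = N A K_F^{-1} A^T N$. This gives the three formulas. They also hold for the deleted states, because $L_V Q = 0$ if $V \in Z$.

Since $\|N\| \leq \kappa^{-1/2}$, the formulas give the first bound in \eqref{eq:ward}. They also show that the whole block row $(G(i,W^+))_W$ has operator norm at most $C \Lambda$. This block row has $d$ rows, which gives the second bound.

For \eqref{eq:lip}, we use $G - \tilde G = G (\Gamma - \tilde\Gamma) \tilde G$. The $(i,j)$ block of the right-hand side is the sum of
\[
\sum_W G(i,W^+) A_W, \qquad A_W = \sum_{U \in Pa(W)} (B_{WU} - \tilde B_{WU}) \, \tilde G(U^-,j),
\]
and the transpose of a term of the same form. Since $\sum_U b_{WU}^2 \leq 1$, the Cauchy--Schwarz inequality gives
\[
\|A_W\|_F^2 \leq C \tilde\Lambda^4 \sum_{U \in Pa(W)} b_{WU}^{-2} \|B_{WU} - \tilde B_{WU}\|_F^2 .
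\]
The bound on the operator norm of the block row completes the proof.
\end{proof}

The resolvent identity also gives the derivatives of $G$. Let $\partial_{pq}$ be the derivative with respect to the $(p,q)$ entry of a random block $\Gamma(k,j)$, and let $e_p$ be the $p$th unit vector. For all states $i$ and $l$,
\begin{equation}\label{eq:deriv}
\partial_{pq} G(i,l) = G(i,k) \, e_p e_q^T \, G(j,l) + G(i,j) \, e_q e_p^T \, G(k,l).
\end{equation}
Together with \eqref{eq:ward}, this shows that all the derivatives of $G$ are polynomially bounded.

To compare different dimensions, we need an auxiliary model. Let $d$ be even. Let $J$ be the $d \times d$ diagonal matrix whose diagonal entries $J_p$ equal $1$ in the first half and $-1$ in the second. For $\tau \in [0,1]$, the $\tau$-model is the model in which the $(p,q)$ entry of every $\Xi_{VU}$ has variance $(1 + \tau J_p J_q)/d$. The $0$-model is our model in dimension $d$. The $1$-model consists of two independent copies of our model in dimension $d/2$.

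\begin{lemma}\label{lem:moments}
Let $d \geq C \sqrt{n}$. In our model and in every $\tau$-model,
\[
\E \Lambda^{20} \leq C \qquad \text{and} \qquad \Pr(\Lambda > C) \leq e^{-cd}.
\]
Moreover, let $A$ be a product of at most three blocks of $G$ and $G'$, and let $A_0$ be a fixed matrix with $\|A_0\| \leq 1$. Then $\Var \ntr(A_0 A) \leq C/d^2$.
\end{lemma}

\begin{proof}
Fix a node $V$. Then $L_V$ is the sum of $R = \sum_U B_{VU} L_U$ and a matrix with $d$ rows and norm $\sqrt{\omega_V} \leq 1$. Stack the matrices $b_{VU} L_U$, $U \in Pa(V)$, into one matrix $\mathbf{L}$. It is independent of the coefficients of the edges into $V$, and we condition on it.

In the $\tau$-model, the two halves of the rows of $R$ have the form $g_h D_h \mathbf{L}$, $h = 1,2$. Here $g_1$ and $g_2$ are independent standard Gaussian matrices with $d/2$ rows. The matrices $D_1$ and $D_2$ are diagonal, and $(d/2)(D_1^2 + D_2^2) = I$. Apply the matrix deviation inequality to the sets $\{D_h \mathbf{L} y : \|y\| \leq 1\}$. Since $\sum_h (d/2) \|D_h \mathbf{L} y\|^2 = \|\mathbf{L} y\|^2$, we obtain
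\[
\E [\, \|R\| \mid \mathbf{L} \,] \leq \|\mathbf{L}\| + C \|\mathbf{L}\|_F / \sqrt{d}.
\]
Also, $\E[\, \|R\|_F^2 \mid \mathbf{L} \,] = \|\mathbf{L}\|_F^2$. Both $\|R\|$ and $\|R\|_F$ are Lipschitz in $(g_1,g_2)$ with constant $\sqrt{2/d} \, \|\mathbf{L}\|$. The same bounds hold in our model for any $d$, with a single group of rows.

Let $p \geq 2$. Let $a$ and $f$ be the largest $L^p$ norms, over all the nodes, of $\|L_V\|$ and $\|L_V\|_F/\sqrt{d}$, respectively. They are finite. We have $\|\mathbf{L}\|^2 \leq \sum_U b_{VU}^2 \|L_U\|^2$, with equality for the Frobenius norms. By Minkowski's inequality and \eqref{eq:norm}, the $L^p$ norms of $\|\mathbf{L}\|$ and $\|\mathbf{L}\|_F/\sqrt{d}$ are at most $\vartheta a$ and $\vartheta f$, where $\vartheta = \sqrt{1-\kappa} < 1$. With $\eta = C \sqrt{p/d}$, Gaussian concentration now gives
\[
a \leq 1 + (\vartheta + \eta) a + C f \qquad \text{and} \qquad f \leq 1 + \vartheta f + \eta a .
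\]
Take $p = cd$ with $c$ small enough. Then these inequalities imply that $a \leq C$, and so $\E \Lambda^p \leq (n+1) C^p$. The assumption on $d$ ensures that $p \geq \max(20, \log(n+1))$. Hence $\|\Lambda\|_{L^p} \leq C$, and the first two claims follow.

Write all the coefficients in terms of one standard Gaussian vector $g$. The last factor in \eqref{eq:lip} is at most $\sqrt{2/d} \, \|g - \tilde g\|$. By \eqref{eq:ward} and \eqref{eq:lip}, the gradient of $\ntr(A_0 A)$ with respect to $g$ has norm at most $C \Lambda^7 / d$. The Poincar\'e inequality gives the last claim.
\end{proof}

\begin{lemma}\label{lem:limit}
Fix the diagram, the strengths and the error variances, and let $d \to \infty$. For all states $i$ and $l$,
\[
\ntr G(i,l) \to M(i,l) \quad \text{and} \quad \ip{G(i,l)}{G'(i,l)} \to \big( (I - TS)^{-1} T \big)(i,l)
\]
in $L^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:moments}, the variances tend to zero and the expectations are bounded. So it suffices to identify the limits of the expectations along any subsequence where all the expectations below converge. Let $m(i,l) = \lim \E \ntr G(i,l)$, and define $m'$ likewise.

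If $k$ is a state of $H$, then
\begin{equation}\label{eq:HG}
(H_0 G)(k,l) - \sum_j \Gamma(k,j) G(j,l) = \delta_{kl} I .
\end{equation}
For $A = I$ or $A = G'(l,i)$, Gaussian integration by parts gives
\[
\E \ntr \big( \Gamma(k,j) G(j,l) A \big) = \frac{S(k,j)}{d^2} \sum_{p,q} \E \, \partial_{pq} \big( G(j,l) A \big)_{qp} .
\]
Insert \eqref{eq:deriv}. The terms that contain $e_p e_q^T$ sum to $1/d$ times an inner product of two products of blocks, so they are $O(1/d)$. The terms that contain $e_q e_p^T$ sum to products of two normalized traces. Up to $O(1/d)$, the right-hand side is therefore $S(k,j)$ times the expectation of
\begin{equation}\label{eq:ibp}
\ntr G(j,j) \, \ntr \big( G(k,l) A \big) + \ntr \big( G(j,l) G'(l,j) \big) \, \ntr G'(k,i),
\end{equation}
where the second term is absent if $A = I$. The expectations of these products factorize in the limit, because the variances vanish.

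Take $A = I$. Then $\bar H m = I$ on the states of $H$, where $\bar H$ is the scalar version of $H_0$ minus the diagonal matrix with entries $\sum_j S(k,j) m(j,j)$. Put $s_V = m(V^-,V^-)$ and $r_V = -m(V^+,V^+)$. These numbers are non-negative by Lemma \ref{lem:resolvent}. Define $\alpha_V$ and $\beta_V$ from them by \eqref{eq:ab}. Then $\bar H$ is block diagonal, with blocks
\[
\begin{pmatrix} \beta_V & 1 \\ 1 & -\alpha_V \end{pmatrix} \text{ for } V \notin Z, \qquad (-\alpha_V) \text{ for } V \in Z.
\]
Inverting them gives \eqref{eq:str}. By the uniqueness in Lemma \ref{lem:weights}, $m = M$. Likewise, $m' = M'$.

Now fix $l$, take $A = G'(l,i)$, and let $\varphi(k,i) = \lim \E \ntr(G(k,l) G'(l,i))$. Equations \eqref{eq:HG} and \eqref{eq:ibp} give
\[
(\bar H \varphi)(k,i) = \delta_{kl} M'(l,i) + M'(k,i) \sum_j S(k,j) \varphi(j,j).
\]
Multiply by $M(i,k)$ and sum over the states $k$ of $H$. We obtain
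\[
\varphi(i,i) = T(i,l) + \sum_j (TS)(i,j) \, \varphi(j,j).
\]
This also holds if $i$ is a deleted state, since both sides then vanish. By Lemma \ref{lem:weights}, the system has the stated solution and no other.
\end{proof}

\begin{lemma}\label{lem:double}
Let $f_d = \ip{\Sigma_{XY \cdot Z}}{\Sigma_{XY \cdot Z'}}$ in dimension $d$. If $d \geq C \sqrt{n}$ is even, then $|\E f_d - \E f_{d/2}| \leq C \sqrt{n}/d$.
\end{lemma}

\begin{proof}
Let $\Pi_X$ and $\Pi_Y$ be the coordinate projections onto the states $X^-$ and $Y^-$. Let $f = \tr(\Pi_Y G \Pi_X G')/d$, and let $F(\tau)$ be its expectation in the $\tau$-model. Then $F(0) = \E f_d$ and $F(1) = \E f_{d/2}$. The function $F$ is continuous. For $0 < \tau < 1$, integration by parts gives
\[
\frac{dF}{d\tau} = \frac{1}{2} \sum_{U \ra W} b_{WU}^2 \sum_{p,q} \frac{J_p J_q}{d} \, \E \, \partial_{pq}^2 f ,
\]
where $\partial_{pq}$ refers to the block $\Gamma(i,j)$ with $i = W^+$ and $j = U^-$.

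Let $E = \partial_{pq} \Gamma$. It has two non-zero entries, and $\partial_{pq} G = G E G$. Hence $\partial_{pq}^2 f$ is the sum of $(2/d) \tr(E A_1 E A_2)$ over the three pairs $(A_1,A_2)$ given by
\[
(G, \; G \Pi_X G' \Pi_Y G), \qquad (G \Pi_X G', \; G' \Pi_Y G), \qquad (G', \; G' \Pi_Y G \Pi_X G').
\]
After summing over $p$ and $q$, each edge and each pair contribute $b_{WU}^2$ times the expectation of
\begin{equation}\label{eq:leading}
\ntr \big( J A_1(i,i) \big) \ntr \big( J A_2(j,j) \big) + \ntr \big( J A_1(j,j) \big) \ntr \big( J A_2(i,i) \big)
\end{equation}
plus a remainder whose absolute value is at most
\begin{equation}\label{eq:remainder}
\frac{1}{d} \Big( |A_1(i,j)| \, |A_2(i,j)| + |A_1(j,i)| \, |A_2(j,i)| \Big).
\end{equation}

Exchange the two halves of the coordinates at every node. This preserves the law of the $\tau$-model, and it changes the sign of every trace in \eqref{eq:leading}. So these traces have mean zero. Their variances are at most $C/d^2$ by Lemma \ref{lem:moments}. Since $\sum_{U \ra W} b_{WU}^2 \leq n$, the total contribution of \eqref{eq:leading} is at most $C n/d^2$ in absolute value.

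Next, let
\[
y_W = |G(W^+,X^-)| + |G(W^+,Y^-)| + |G'(W^+,X^-)| + |G'(W^+,Y^-)|.
\]
In all three pairs, each of $A_2(i,j)$ and $A_2(j,i)$ has one of these four blocks, or its transpose, as a factor. By \eqref{eq:ward}, the expression \eqref{eq:remainder} is at most $C \Lambda^6 y_W / d$. Moreover,
\[
\sum_{U \ra W} b_{WU}^2 \, y_W \leq \sum_W y_W \leq \sqrt{n} \, \Big( \sum_W y_W^2 \Big)^{1/2} \leq C \Lambda \sqrt{n}.
\]
So the remainders contribute at most $C \sqrt{n}/d$. Since $n/d^2 \leq \sqrt{n}/d$, integrating over $\tau$ proves the lemma.
\end{proof}

The remaining lemmas prepare the proof of Theorem \ref{the:tail}. The first is a familiar reduction, of the kind used by \citet{GeigerPearl1990}.

\begin{lemma}\label{lem:witness}
If $X$ and $Y$ are $Z$-connected, then $(X,Y,Z)$ has a witness.
\end{lemma}

\begin{proof}
Choose a $Z$-open path $\pi$ and descents from its colliders, not necessarily disjoint, so that the sum of their lengths is smallest.

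Suppose that the descent from a collider $W$ meets $\pi$ again, first at $V$. Replace the part of $\pi$ between $W$ and $V$ with the corresponding part of the descent. Then $W \notin Z$ becomes a non-collider. If $V$ is a non-collider of the new path, then it was one before, so $V \notin Z$. Otherwise, the rest of the descent serves as a descent for $V$. The total length has decreased, which is a contradiction.

Suppose now that the descents from two colliders $W$ and $W'$ meet. Let $V$ be the first node of the former that lies on the latter. Replace the part of $\pi$ between $W$ and $W'$ with $W \ra \cdots \ra V \la \cdots \la W'$, and use the rest of either descent for $V$. The new path is $Z$-open and the total length has decreased, which is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:peel}
Let $A$ be a random square matrix with $d \times d$ blocks. Let $A^\circ$ be obtained by deleting block row $i$ and block column $j$, and suppose that $\det A^\circ \neq 0$ almost surely. Let $0 < \theta \leq 1/2$, and let $\E_i$ denote expectation given the block rows other than $i$.
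\begin{itemize}
\item[(a)] If $A(i,j)$ has i.i.d.\ $N(0,b^2/d)$ entries and is independent of the other blocks, then $\E_i |\det A^\circ / \det A|^\theta \leq (C b^{-\theta})^d$.
\item[(b)] Suppose that $A(i,j) = I$, and that the other entries of block row $i$ are zeros or centered Gaussians, independent of each other and of the other block rows. Then $\E_i |\det A^\circ / \det A|^\theta \leq C^d$.
\end{itemize}
In both cases, $\det A \neq 0$ almost surely.
\end{lemma}

\begin{proof}
(a) By the Schur complement formula, $\det A / \det A^\circ = \pm \det(A(i,j) + A_0)$, where $A_0$ is a function of the other blocks. Condition on them. The absolute value of this determinant is the product of the distances of each row to the span of the preceding rows. Given the preceding rows, such a distance is the norm of a Gaussian vector in $\mathbb{R}^k$ with covariance $(b^2/d) I$, for $k = d, d-1, \ldots, 1$. By Anderson's inequality, its moment of order $-\theta$ is at most that of a centered vector, which is at most $C (b^2 k/d)^{-\theta/2}$. Multiply these bounds and use $d^d/d! \leq e^d$.

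(b) The determinant is affine in each of the $d$ rows of block row $i$. Given the other rows, it is Gaussian, and its mean is the determinant with the random entries of that row set to zero. Every Gaussian variable $\xi$ with non-zero mean satisfies $\E |\xi|^{-\theta} \leq C |\E \xi|^{-\theta}$. Apply this to the $d$ rows in turn. When all their random entries are zero, the determinant is $\pm \det A^\circ$.
\end{proof}

\begin{lemma}\label{lem:dets}
Let $K = \Sigma^{-1}$. For every set of nodes $\cO$,
\[
\E \det \Sigma_{\cO\cO} \leq 1 \qquad \text{and} \qquad \E \det K_{\cO\cO} \leq \prod_{V \in \cO} \Big( \frac{1 + \Delta_V}{\kappa} \Big)^d .
\]
\end{lemma}

\begin{proof}
The matrix $K_{\cO\cO}$ is the Gram matrix of the columns of $N(I-B)$ that belong to $\cO$. These columns are independent. A column that belongs to $V$ has expected squared norm at most $(1+\Delta_V)/\kappa$. So Hadamard's inequality gives the second bound.

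For the first bound, view the model as a scalar diagram on the $nd$ coordinates. By the Cauchy--Binet formula, $\det \Sigma_{\cO\cO}$ is the sum of the squared maximal minors of $L_\cO$. By the lemma of \citet{Lindstrom1973}, each minor is a signed sum over the systems of disjoint directed paths from its columns to the coordinates of $\cO$. The term of a system is the product of the coefficients on its paths and the error standard deviations at their first nodes. Within one minor, different systems give different square-free monomials in independent centered variables, so their terms are orthogonal. Hence $\E \det \Sigma_{\cO\cO}$ is the sum of the expected squared terms of all the systems. Dropping the requirement that the paths be disjoint, while keeping the product of their individual expected squares, bounds this sum by the product of the expected variances of the coordinates of $\cO$. Each of these is at most one, by \eqref{eq:norm} and induction along the diagram.
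\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
The series converges by Lemma \ref{lem:weights}. Its terms are non-negative, because a non-zero weight has sign $(-1)^k$, where $k$ is the number of colliders in the route.

Fix $X, Y, Z, Z'$. By Lemma \ref{lem:limit} and Equation \eqref{eq:closed}, $\E f_{2^k d}$ tends to the series as $k \to \infty$. Applying Lemma \ref{lem:double} in the dimensions $2d, 4d, \ldots$ gives
\[
\Big| \E f_d - \sum_\rho w_Z(\rho) \, w_{Z'}(\rho) \Big| \leq C \, \frac{\sqrt{n}}{d}.
\]

Let $\mathcal{G}$ be the event $\Lambda \leq C$ of Lemma \ref{lem:moments}. It does not depend on $X, Y, Z, Z'$. By \eqref{eq:ward} and \eqref{eq:lip}, the restriction of $f_d$ to $\mathcal{G}$ is bounded by $C$, and it is $(C/d)$-Lipschitz as a function of the underlying standard Gaussian vector. Extend it to a function $\hat f$ on the whole space with the same two properties. By Lemma \ref{lem:moments} and the Cauchy--Schwarz inequality, $|\E f_d - \E \hat f| \leq C e^{-cd} \leq C/d$. For a large enough $C$, Gaussian concentration gives
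\[
\Pr \big( |\hat f - \E \hat f| > C (\sqrt{n} + u)/d \big) \leq e^{-3n - u^2}.
\]
There are at most $n^2 4^n \leq e^{3n}$ choices of $X, Y, Z, Z'$. A union bound over them and over the complement of $\mathcal{G}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sparse}]
We may assume that $\varepsilon \leq 1$. With probability at least $1 - nq e^{-d/2}$, every edge satisfies $\|\Xi_e\| \leq 3$. Then the norms of the blocks of $B$ sum to at most $3/4$ in every block row and block column, so $\|B\| \leq 3/4$. Hence the spectrum of $K = (I-B)^T \Omega^{-1} (I-B)$ lies in $[1/16, 4/\kappa]$. The same holds for its principal submatrices, and for the corresponding matrices of every induced subdiagram.

Choose a polynomial that is within $\varepsilon$ of $1/x$ on this interval. Its degree $m$ depends only on $\kappa$ and $\varepsilon$. Recall that $\Sigma_{XY \cdot Z}$ is the $(X,Y)$ block of $K_F^{-1}$, where $K_F$ is the principal submatrix of $K$ on the nodes outside $Z$. The $(X,Y)$ block of the polynomial in $K_F$ is unchanged if we pass to the subdiagram induced by the nodes within distance $2m+1$ of $X$ or $Y$. This subdiagram satisfies \eqref{eq:norm}, and its size is bounded in terms of $q$, $\kappa$ and $\varepsilon$. So the inner products in \eqref{eq:main} for the diagram and for the subdiagram differ by at most $C \varepsilon$. Letting $d \to \infty$ shows that the two series also differ by at most $C \varepsilon$.

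Now apply Theorem \ref{the:main} with $u = \sqrt{d}$ to each of the at most $n^2$ subdiagrams. If $d / \log n$ is large enough, then each error is at most $\varepsilon$ and the total probability of failure is at most $1/n$. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:pathwise}]
The first limit is contained in Lemma \ref{lem:limit}. For the second, let $A$ be a product of blocks of $\Gamma$ that belong to edges other than that of $\Gamma(k,j)$. Integration by parts and \eqref{eq:deriv} give
\begin{align*}
\E \ip{G(i,l)}{\Gamma(k,j) A} &= S(k,j) \, \E \big[ \ntr G(i,k) \, \ip{G(j,l)}{A} \big] + O(1/d)\\
&= M(i,k) \, S(k,j) \, \E \ip{G(j,l)}{A} + o(1),
\end{align*}
where the second line uses Lemma \ref{lem:limit}. Start with $i = X^-$ and $l = Y^-$, and remove the edges of $\pi$ one at a time. They are distinct because $\pi$ is a path. The last factor is $\E \ntr G(j,Y^-)$, which tends to $M(j,Y^-)$. The entries of $M$ collected in this way are the node factors of $w_Z(\pi)$, and the entries of $S$ are the squared strengths. Dividing by the product of the strengths gives $\E \ip{\Sigma_{XY \cdot Z}}{\Xi_\pi} \to w_Z(\pi)$. The norms $\|\Xi_e\|$ have bounded moments, so the Poincar\'e inequality shows, as in Lemma \ref{lem:moments}, that the variance is $O(1/d^2)$.
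\end{proof}

\begin{proof}[Proof of Theorem \ref{the:tail}]
Let $\pi$ be the path of the witness. Let $\cU$ be its set of non-colliders, and let $\cW$ be the set of its nodes that receive at least one arrowhead in $\pi$. Let $\cO$ be obtained from $\cW$ by replacing each collider with the last node of its descent. Then $\cO \subseteq Z \cup \cU$, and $\cO$ has as many nodes as $\cW$.

We first consider the descents. Let
\[
\Theta = L_\cO N_\cW^T = \big( (I-B)^{-1} \big)_{\cO\cW}.
\]
By Jacobi's identity, $\det \Theta$ is, up to sign, the minor of $I-B$ without the block rows $\cW$ and the block columns $\cO$. For each edge $U \ra V$ of a descent, delete also block row $V$ and block column $U$. The descents are disjoint from each other and from the rest of $\pi$. So these deletions are possible, and they leave a principal minor of $I-B$, which equals one. Applying Lemma \ref{lem:peel}(a) to each deletion shows that $\det \Theta \neq 0$ almost surely, and that
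\begin{equation}\label{eq:theta}
\E |\det \Theta|^{-1/2} \leq C^{\ell d} \prod_{e \text{ in a descent}} b_e^{-d/2}.
\end{equation}

We next consider the path. List the states $V^-$ with $V \in \cU$ and $V^+$ with $V \in \cW$ in the order in which $\pi$ meets them, as $X^- = i_0, i_1, \ldots, i_m = Y^-$. They are distinct states of $H$, and $m \leq 2\ell$. Each block $H(i_k,i_{k+1})$ is either the identity, when both states belong to the same node, or one of $-B_e$ and $-B_e^T$ for an edge $e$ of $\pi$. Each edge of $\pi$ occurs once. For $0 \leq k \leq m$, let $h_k$ be the minor of $H$ without the block rows $i_0, \ldots, i_{k-1}, i_m$ and the block columns $i_0, \ldots, i_k$. By Jacobi's identity,
\begin{equation}\label{eq:first}
|h_0| = |\det H| \, |\det \Sigma_{XY \cdot Z}| .
\end{equation}

The minor $h_m$ is principal. Deleting the states $V^-$, $V \in \cU$, turns $H_Z$ into $H_{Z \cup \cU}$, and $h_m$ results from deleting also the states $V^+$, $V \in \cW$. So Lemma \ref{lem:resolvent} and two applications of Jacobi's identity give
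\begin{equation}\label{eq:last}
\frac{|h_m|}{|\det H|} = \det \Sigma_{\cU\cU \cdot Z} \, \det \big( N_\cW P_{Z \cup \cU} N_\cW^T \big) \geq \frac{(\det \Theta)^2}{\det K_{\cU\cU} \, \det \Sigma_{\cO\cO}} .
\end{equation}
The inequality holds because $\Sigma_{\cU\cU \cdot Z} \succeq (K_{\cU\cU})^{-1}$ and $P_{Z \cup \cU} \succeq P_\cO = L_\cO^T \Sigma_{\cO\cO}^{-1} L_\cO$ in the positive semidefinite order. In particular, $h_m \neq 0$ almost surely.

Let $k < m$. In $H$, the random entries of block row $i_k$ occur elsewhere only in block column $i_k$, and this column is absent from the matrix of $h_k$. So these entries are independent of the rest of that matrix. The diagonal block $H(i_k,i_k)$ is absent too. Deleting block row $i_k$ and block column $i_{k+1}$ gives the matrix of $h_{k+1}$. Thus, Lemma \ref{lem:peel}(a) applies if the step from $i_k$ to $i_{k+1}$ is an edge, and Lemma \ref{lem:peel}(b) applies otherwise. By backward induction, every $h_k$ is non-zero almost surely. Taking conditional expectations successively for $k = 0, 1, \ldots, m-1$ gives
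\begin{equation}\label{eq:ratio}
\E |h_m / h_0|^{1/4} \leq C^{\ell d} \prod_{e \text{ in } \pi} b_e^{-d/4}.
\end{equation}

Conditioning does not increase $\det \Sigma_{XX}$ or $\det \Sigma_{YY}$. Hence \eqref{eq:first} and \eqref{eq:last} imply that
\[
\gamma_{XY \cdot Z}^{-d} \leq \Big| \frac{h_m}{h_0} \Big| \cdot (\det \Theta)^{-2} \cdot \det K_{\cU\cU} \cdot \det \Sigma_{\cO\cO} \cdot \sqrt{\det \Sigma_{XX} \det \Sigma_{YY}} .
\]
The moments of order $1/4$ of these five factors are bounded by \eqref{eq:ratio}, by \eqref{eq:theta}, and by Lemma \ref{lem:dets} with Jensen's and the Cauchy--Schwarz inequalities. H\"older's inequality then gives
\[
\E \, \gamma_{XY \cdot Z}^{-d/20} \leq \big( (c_0 \kappa)^\ell \mu \big)^{-d/20}
\]
for an absolute constant $c_0 > 0$. The theorem follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:simpson}]
Parts (i) and (ii) follow from Theorem \ref{the:main} and Lemma \ref{lem:weights}, with $u = \sqrt{d}$ for (ii).

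For (iii), let $G$ and $G'$ refer to the conditioning sets $Z \cup \{X\}$ and $Z' \cup \{X\}$. The conditional mean of the remaining nodes minimizes $\|N(I-B)v\|^2$ over their coordinates in $v$. By the formula for $H^{-1}$ in Lemma \ref{lem:resolvent},
\[
\Phi_{YX \cdot Z} = -G(Y^-,X^+) + \sum_{W \in Ch(X)} G(Y^-,W^+) B_{WX},
\]
and likewise for $Z'$. Since the state $X^-$ is deleted, $G$ and $G'$ do not depend on the matrices $B_{WX}$. Given $G$ and $G'$, the inner product $\ip{\Phi_{YX \cdot Z}}{\Phi_{YX \cdot Z'}}$ therefore has mean
\[
\ip{G(Y^-,X^+)}{G'(Y^-,X^+)} + \sum_{W \in Ch(X)} b_{WX}^2 \, \ip{G(Y^-,W^+)}{G'(Y^-,W^+)} .
\]
Its expected conditional variance is $O(1/d^2)$ by the Poincar\'e inequality. By Lemma \ref{lem:limit}, each inner product in the last display tends to an entry of the non-negative matrix $\sum_{k \geq 0} (TS)^k T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:faith}]
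Apply Theorem \ref{the:tail} to the best witness for each triple, and take a union bound. For (i), there are at most $\binom{n}{2} 2^{n-2} \leq e^n$ triples, and $x = e^{-40n/d}$ gives $x^{d/20} = e^{-2n}$. For (ii), there are at most $n^{q+2}$ triples, and $x = n^{-20(q+3)/d}$ gives $x^{d/20} = n^{-q-3}$.
\end{proof}

\end{document}
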